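# WHICH WAY TO DISTILL ACROSS MODALITIES: A RECIPROCITY LAW AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two modalities give two distillation problems, and the usual advice is to let the stronger modality teach the weaker. We ask whether the outcome in one direction constrains the other. For ridge students with tuned penalties and white Gaussian or equal-mass categorical inputs, we prove that distillation helps in both directions or in neither. This holds at every sample size, whatever the gap in accuracy, and whether the teacher's outputs go on labeled samples or on unlabeled pairs. We then characterize the linear learners that obey this reciprocity law on every joint distribution. For smooth training algorithms, including neural networks, we derive an exact identity for the initial gain under Gaussian input noise. It gives the same law for rotation-invariant students, with isotropic noise, that benefit from a teacher in their own modality. For ridge on well-conditioned correlated inputs, it gives the law for all but an exponentially small fraction of couplings between the modalities. Finally, we show how a common penalty, common labels, or anisotropic features create a preferred direction.

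## 1 INTRODUCTION

In cross-modal knowledge distillation, a model reading one modality supplies targets for a model reading another (Hinton et al., 2015; Gupta et al., 2016). Anonymous (2026) show that a student with a linear solution map gains exactly $G(\lambda)=2\lambda A-\lambda^2D$ at mixing weight $\lambda$, so the sign of $A$ decides whether to distill. They run every dataset in both directions and treat the two as separate problems. We ask whether they are separate: **if modality $a$ can help modality $b$, can $b$ help $a$?**

There are good reasons to expect no relation. One modality may explain 90% of the label variance and the other 10%. The dimensions and label budgets may differ. Moreover, $A$ contains the alignment of the teacher's discrepancy with the student's bias, and reversing the direction replaces both.

Tuning the student removes these differences. A tuned student is indifferent, to first order, to any multiple of the label added to its targets. Only the part of the teacher's output orthogonal to the label then matters. For the students we identify, that part is useful exactly when it correlates positively with the corresponding part of the student's own prediction, and this condition is symmetric.

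We make three contributions.

1. We prove a finite-sample reciprocity law for tuned ridge students under both placements of the teacher's outputs. With few labels, the two relative gains also nearly coincide (Theorems 1 and 2).
2. We identify a class of linear learners that are reciprocal on every joint distribution, and prove that on finite input spaces the class cannot be enlarged (Theorem 3).
3. We extend the law to the initial gain of nonlinear students and to correlated inputs, and identify three mechanisms that break it (Theorem 4 and Propositions 2–5).

## 2 RELATED WORK

**Transfer criteria.** Xue et al. (2022) attribute successful transfer to decisive features shared by the modalities. The closest quantitative criterion is that of Xie et al. (2025). For least squares on jointly Gaussian data, they show that a small weight helps asymptotically if the student's optimal prediction shares more information with the teacher than with the label. That condition is only sufficient, and it changes when the modalities are swapped. Kwon & Ham (2026) bound the risk of transfer through unlabeled pairs. These works, like Anonymous (2026), analyze one direction at a time. Our conditions for linear students are necessary and sufficient at finite sample size, and they decide both directions together.

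**Reversed and mutual distillation.** Peers can improve one another (Zhang et al., 2018), and a weak model can improve a strong one, an effect Yuan et al. (2020) relate to label smoothing. Huo et al. (2024) use bidirectional distillation across modalities. These results do not tie success in one direction to success in the other. Our baselines already have tuned shrinkage, so our gains are additional to those of smoothing.

**Distillation and regularization.** Menon et al. (2021) explain the value of a Bayes teacher through variance reduction. For self-distilled ridge, Dang et al. (2026a) show that the sign of the optimal weight is determined by whether the penalty is too large or too small. Dang et al. (2026b) treat fresh unlabeled inputs. These analyses involve a single modality.

Several ingredients are borrowed. The quadratic gain and the two placements follow Anonymous (2026). The optimal penalty for a white Gaussian design is known (Dicker, 2016; Nakkiran et al., 2021), as is the rotation invariance of gradient-trained networks (Ng, 2004). The idea that an auxiliary measurement helps only if it relates differently to signal and to noise is familiar from multi-trait selection (Thompson & Meyer, 1986). The word reciprocity alludes to Onsager (1931). To our knowledge, the relation between the two directions and its converse are new.

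## 3 THE RECIPROCITY LAW

**Data and notation.** Samples are independent copies of $(x^a,x^b,y)$, with $x^j\in\mathbb R^{d_j}$. Write $\langle u,z\rangle=\mathbb E[uz]$ and normalize $\|y\|=1$. Let $P_j$ project onto the linear functions of $x^j$. The best linear predictor $m_j=P_jy$ explains a fraction $v_j=\langle y,m_j\rangle$ of the label, which we assume lies in $(0,1)$. Define

$$e_j=m_j-v_jy,\qquad c=\langle m_a,m_b\rangle,\qquad \Delta=\langle e_a,e_b\rangle=c-v_av_b,\qquad r=\frac{\Delta}{\|e_a\|\|e_b\|}.\tag{1}$$

Here $e_j\perp y$ and $\|e_j\|^2=v_j(1-v_j)$. For centered variables, $r$ is the partial correlation of the two predictors given the label. Boldface denotes the vector of values on the training sample. Risk is squared test error, averaged over all training data, including the inputs.

**White models.** This section covers two models. In both, $m_j$ is the Bayes predictor.

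- **(G)** The triple is centered and jointly Gaussian, each $x^j$ has identity covariance, and the cross-covariances are arbitrary.
- **(C)** Each $x^j$ is $\sqrt{d_j}$ times the one-hot code of one of $d_j$ equally likely cells. The joint law is otherwise arbitrary, which allows class labels and heteroscedastic noise.

**Teacher and student.** In the direction $a\to b$, the teacher output $t$ is either $m_a$ or a ridge fit to an independent labeled sample. Its mean over the teacher's training is $\bar t=\kappa m_a$ for some $\kappa>0$. The student has $n\ge1$ labeled inputs $X$ and $N\ge 1$ unlabeled inputs $X_u$, with Gram matrices $H=X^\top X$ and $H_u=X_u^\top X_u$. Placing the teacher's outputs on the labeled samples or on the unlabeled pairs gives

$$\hat\theta=(H+\rho I)^{-1}X^\top\big((1-\lambda)\mathbf y+\lambda\mathbf t\big)\quad\text{or}\quad\hat\theta=(H+wH_u+\rho I)^{-1}(X^\top\mathbf y+wX_u^\top\mathbf t_u).\tag{2}$$

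We say that *$a$ helps $b$* if some $\rho>0$ and some $\lambda\in[0,1]$, or $w\ge0$ for the pairs, give strictly lower risk than supervised ridge at its best penalty.

**Proposition 1 (The slope at the tuned penalty).** *In a white model, let $T=\mathbb E\operatorname{tr}[(H+\rho I)^{-2}H]$. At a fixed penalty, the gain on labeled samples is $2\lambda A-\lambda^2D$ with $D\geq 0$ and*

$$A=T\,\big\langle y-(1+\rho/d_b)\,m_b,\;y-\bar t\big\rangle.\tag{3}$$

*The best supervised penalty is $\rho^*=d_b(1-v_b)/v_b$, and there $A=\kappa T\Delta/v_b$.*

The slope does not by itself settle the question, since the student may change its penalty after distilling, and the gain on the pairs is not quadratic. The next result covers all penalties and weights.

**Theorem 1 (Reciprocity for ridge).** *In a white model:*

*(i) on labeled samples, $a$ helps $b$ if and only if $c>v_av_b$;*

*(ii) on unlabeled pairs, $a$ helps $b$ if and only if $c>0$.*

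*Under either placement, therefore, $a$ helps $b$ if and only if $b$ helps $a$, even when the two directions use different sample sizes.*

All proofs are in Appendix A. The theorem leaves three regimes. If $c\le0$, neither placement helps. If $0<c\le v_av_b$, only the pairs help. If $c>v_av_b$, both help. Gaussian modalities that are independent given the label have $c=v_av_b$, so for them even a very accurate teacher is useful only on the pairs.

The symmetry in (i) has a geometric reason. The vector $2e_j$ is the gradient at $z=y$ of $\|P_jz\|^2/\|z\|^2$, the fraction of a target $z$ that modality $j$ can explain. Distilling from $a$ moves the target along $a$'s gradient, and a tuned student in $b$ profits from motion along $b$'s gradient. The decision is the sign of their inner product.

**The size of the gain.** Fix any penalty and let the student choose $s>0$ and $\lambda\ge0$ in the target $s((1-\lambda)y+\lambda m_a)$. Here we allow weights above one, as Dang et al. (2026a) do. Let $\eta_{a\to b}$ be the resulting gain over the best target $sy$, divided by the gain that the best noiseless target $sm_b$ would give.

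**Theorem 2 (Equal shares with few labels).** *In a white model with $0<r<1$ and $\varepsilon=(n+1)/d_b<1$,*

$$(1-\varepsilon)\,\frac{r^2}{1-r^2}\;\le\;\frac{\eta_{a\to b}}{1-\eta_{a\to b}}\;\le\;\frac1{1-\varepsilon}\,\frac{r^2}{1-r^2}.$$

When both students have far fewer labels than features, each recovers nearly the same share $r^2$ of what label noise costs it. Eq. 9 gives the exact share at every sample size.

## 4 THE LEARNERS THAT OBEY THE LAW

We now drop all assumptions on the joint law and ask which property of a learner produces reciprocity.

**Linear learners.** Fix the law of a learner's input $x$. A *linear learner* trained on a target $z$ returns $\hat f_z=\sum_{i}W_iz_i$, where the functions $W_i$ depend on the training inputs and an independent seed. We assume that $T(x)=\sum_i\mathbb E[\|W_i\|^2\mid x_i=x]$ is bounded. Separating the diagonal and off-diagonal terms of the square gives

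$$\mathbb E\hat f_z=Sz,\qquad \mathbb E\|\hat f_z\|^2=\mathbb E[T(x)z^2]+\langle z,Jz\rangle.\tag{4}$$

The bounded operators $S$ and $J=J^*$ return functions of $x$ and read $z$ only through $\mathbb E[z\mid x]$. The learner *learns* $y$ if $\langle y,Sy\rangle>0$.

In this section, Eq. 1 is read with $m_j=S_jy$. The teacher is learner $a$ fitted to an independent sample, at any positive scale. We say that $a$ helps $b$ if some target $s((1-\lambda)y+\lambda t)$ with $s>0$ and $\lambda\in[0,1]$ beats every target $sy$.

**Balanced learners.** Call a learner *balanced* if $S=S^*$ and there are constants $T>0$ and $\gamma$ such that, for every target,

$$\mathbb E\|\hat f_z\|^2=T\|z\|^2+\gamma\langle z,Sz\rangle.$$

Balance involves neither the label nor the other modality. Examples include:

- the series estimator $n^{-1}\sum_ik(\cdot,x_i)z_i$, where $k$ is the kernel of a rank-$d$ orthogonal projection with $k(x,x)=d$, as for Fourier or Walsh features on uniform inputs;
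- the ridge histogram of model (C), on a fixed or independently drawn random partition into $d$ cells of equal mass;
- the nearest-neighbor rule on a uniform sphere or flat torus.

The simplest is the *one-bit learner*, the series estimator with $x\in\{-1,1\}$ and $k(x,x')=xx'$. It is balanced under every law of $x$.

**Theorem 3 (Reciprocity characterizes balance).**

*(i) If two balanced learners both learn $y$, then on every joint law, $a$ helps $b$ if and only if $\Delta>0$, and hence if and only if $b$ helps $a$.*

*(ii) Suppose a linear learner on a finite input space learns some label and is not balanced. Then there is a finitely supported joint law on which it and the one-bit learner both learn $y$, and exactly one direction helps.*

The two learners in (i) need not be alike: a nearest-neighbor rule and a Fourier estimator help each other or neither does. By (ii), a partner reading a single bit exposes any departure from balance.

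## 5 RECIPROCITY BEYOND LINEAR SOLUTION MAPS

**Data.** Let $x^j=y\mu_j+\xi^j$ with $\mu_j\neq0$. The pair $(\xi^a,\xi^b)$ is centered Gaussian and independent of $y$, and each $\xi^j$ has nonsingular covariance. The label may have any law with finite moments, so the model includes Gaussian regression and two-class Gaussian mixtures. The teacher is $m_a=P_ay$.

Let $x_\perp\in\mathbb R^{d_b-1}$ collect orthonormal linear functions of $x^b$ that are orthogonal to $m_b$. These are the student's task-irrelevant features. Their coupling to the teacher is $\zeta=\mathbb E[e_ax_\perp]$.

**Student.** The student is any algorithm, with any training loss. Let $\ell(X,\mathbf z)$ be its test loss after training on $(X,\mathbf z)$, averaged over its seed. We assume that $\ell$ is continuously differentiable in $\mathbf z$, and that $|\ell|+\|\nabla_{\mathbf z}\ell\|\le B(X)(1+\|\mathbf z\|)^k$ for some $k$ and some square-integrable $B$. This covers fully connected tanh networks with Gaussian initialization, trained for finitely many gradient steps and evaluated under squared or logistic loss.

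The student is *tuned*: its target scale $s>0$ is a stationary point of $\mathbb E\,\ell(X,s\mathbf y)$. For labels $\pm1$, a scale below one is label smoothing. Let $A_{a\to b}$ be half the derivative at $\lambda=0$ of the gain from the target $s((1-\lambda)y+\lambda m_a)$. Define $A_{b\to b}$ likewise with the same-view teacher $m_b$.

**Theorem 4 (The slope of a general student).** *There is a vector $g_b$, depending only on the student and the law of $(x^b,y)$, such that*

$$A_{a\to b}=\frac{\Delta}{\|e_b\|^2}\,A_{b\to b}+g_b^\top\zeta.\tag{5}$$

*(i) We have $g_b=0$ if the algorithm is equivariant under orthogonal maps and either $x^b$ or $\xi^b$ has isotropic second moment. We also have $g_b=0$, for every covariance, if the algorithm is equivariant under invertible linear maps.*

*(ii) Suppose instead that $g_b\ne0$, that $A_{b\to b}>0$ and that $0<|r|<1$. Put $\chi=\|g_b\|\|e_b\|/A_{b\to b}$. Then $A_{a\to b}$ has the sign of $\Delta$ whenever $r^2>\chi^2(1-r^2)$. If $x_\perp$ is replaced by $Ox_\perp$ for a uniformly random orthogonal $O$, the probability that it does not have this sign is at most*

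$$\exp\Big(-\frac{(d_b-1)\,r^2}{2\chi^2(1-r^2)}\Big).$$

The rotation in (ii) changes only the coupling between the modalities. It preserves both single-modality problems, including any alignment of the label with the leading features. It also preserves $r$ and the reverse slope $A_{b\to a}$.

**Corollary 1 (Product identities).** *If $g_j=0$ for each student, then for two and three modalities respectively,*

$$A_{a\to b}A_{b\to a}=r^2A_{a\to a}A_{b\to b},\qquad A_{1\to2}A_{2\to3}A_{3\to1}=A_{1\to3}A_{3\to2}A_{2\to1}.$$

*If $A_{a\to a}$ and $A_{b\to b}$ are positive, both cross-modal slopes have the sign of $\Delta$.*

The second identity contains no unknown parameter. For Gaussian labels, $A_{b\to b}>0$ says that reducing the label noise helps the student. This holds for every nonzero linear solution map under squared loss, and for such maps convexity makes the slope decide the outcome at all weights. For ridge we can also bound $\chi$ uniformly in the sample size.

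**Proposition 2 (Correlated inputs).** *Let the data be jointly Gaussian, with $\operatorname{Cov}(x^b)=\Sigma$. Let the student be ridge with tuned scale, and suppose the eigenvalues of $\rho\Sigma^{-1}$ lie in $[d_b/K,Kd_b]$. Then $\chi^2\le C_K/(1-v_b)$, where $C_K$ depends only on $K$.*

For two such students with fixed $r\neq0$, $v_a$, $v_b$ and $K$, the two decisions agree on all but a fraction of couplings that is exponentially small in $\min(d_a,d_b)$, whatever the label budgets.

## 6 SCOPE AND SOURCES OF A PREFERRED DIRECTION

**A common penalty.** Suppose both students use one penalty per feature instead of tuning it.

**Proposition 3 (A direction set by accuracy).** *In a white model with Bayes teachers and penalties $\rho_j=\varrho\,d_j$,*

$$\frac{A_{a\to b}}{T_b}=1-v_a-(1+\varrho)(v_b-c),\qquad\frac{A_{a\to b}}{T_b}-\frac{A_{b\to a}}{T_a}=\varrho\,(v_a-v_b).$$

If only one direction has a beneficial weight, it runs from the more accurate modality to the less accurate. The usual advice is therefore correct here, and the penalty is the reason. Anonymous (2026) use $\varrho=1$, although their features need not be white. Table 1 shows the effect.

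| $r$ | tuned, $a\to b$ | tuned, $b\to a$ | $\varrho=1$, $a\to b$ | $\varrho=1$, $b\to a$ |
|---|---|---|---|---|
| $1/2$ | $+0.45$ | $+0.05$ | $+0.17$ | $-0.63$ |
| $0$ | $0$ | $0$ | $+0.08$ | $-0.72$ |
| $-1/2$ | $-0.45$ | $-0.05$ | $-0.01$ | $-0.81$ |

Table 1: **Exact values of $A/T$ at $v_a=0.9$ and $v_b=0.1$.** They hold at every sample size. In the first row the common penalty hides a gain for the stronger modality. In the second it produces a gain that disappears once the student is tuned.

The difference vanishes at $\varrho=0$. For Gaussian least squares with $n>d_b+1$ and a Bayes teacher, the exact condition is thus $\langle y-m_a,y-m_b\rangle>0$, and linear equivariance extends it to every covariance. The student of Xie et al. (2025) is therefore reciprocal, although their sufficient condition is not.

**Common labels.** So far the teacher has had its own sample. Now let two series estimators share $n\ge2$ samples with labels $\pm1$. The teacher's output on each sample is fitted to the other $n-1$, and the student tunes its scale as in Section 4.

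**Proposition 4 (A direction set by signal per feature).** *With $\Gamma=\operatorname{tr}(P_aP_b)$, modality $a$ helps $b$ if and only if*

$$\Delta>\frac{v_b}{d_b}\,(\Gamma-c).$$

If the modalities share a feature, then $\Gamma\ge1>c$. Any one-way transfer then runs toward the smaller $v_j/d_j$, which may belong to the more accurate modality.

**Anisotropic features.** Finally, Theorem 1 cannot be extended to any other Gaussian covariance.

**Proposition 5 (Whiteness is necessary).** *Let $x^b\sim N(0,\Sigma)$, where $\Sigma\succ0$ is not a multiple of $I$, and let $n\ge1$. There are scalars $x^a$ and $y$, jointly Gaussian with $x^b$, for which, with Bayes teachers and tuned penalties, $a$ helps $b$ on labeled samples and $b$ does not help $a$.*

## 7 CONCLUSION

We asked whether the two directions of cross-modal distillation are separate decisions. For tuned white ridge and for all balanced learners they are one decision, made on labeled samples by the sign of $\Delta$. The same number gives the initial gain of a general tuned student, up to one term carried by task-irrelevant features. A gap in accuracy does not by itself select a direction.

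**Limitations and future work.** Tuning throughout refers to population risk, and we do not analyze tuning from data. For nonlinear students, Theorem 4 describes only the slope at $\lambda=0$ with a linear teacher, and positivity of the same-view slope is a hypothesis. Real couplings may be aligned with the feature spectrum, in which case the bound for random couplings does not apply. We report no experiments. Three-view data such as the UCI-HAR streams used by Anonymous (2026) would allow a direct test of Corollary 1.

## A PROOFS

We drop the student's index, writing $d$, $v$, $P$ and $m=\theta^\top x$ for $d_b$, $v_b$, $P_b$ and $m_b$.

**Two risk formulas for white models.** Let $M=(H+wH_u+\rho I)^{-1}$, with $w=0$ unless the pairs are used. Any product of $M$, $H$ and $H_u$ has expectation proportional to $I$. In (G) this follows from rotation invariance. In (C) the matrices are diagonal with exchangeable entries.

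Let $z$ be a square-integrable target, jointly Gaussian with $x$ in (G). Then $\mathbb E[z\mid x]=Pz=\theta_z^\top x$, with $\|\theta_z\|=\|Pz\|$. For $L=pMX^\top$ with $p$ a scalar, the residual $u=z-Pz$ satisfies $\mathbb E\|L\mathbf u\|^2=\|u\|^2\,\mathbb E\|L\|_F^2$. In (G) this holds because $u$ is independent of $x$. In (C), row $k$ of $L$ is supported on the samples in cell $k$, and the row norms are exchangeable.

At $w=0$, put $k_i=d^{-1}\mathbb E\operatorname{tr}(MH)^i$ for $i=1,2$. The fit is $MH\theta_z+MX^\top\mathbf u$. Its mean is $k_1\theta_z$, which also shows that a ridge teacher has mean $\kappa m_a$. Its risk is

$$R_\rho(z)=1-2k_1\langle m,z\rangle+k_2\|Pz\|^2+T\|z-Pz\|^2,\qquad k_1-k_2=\rho T/d.\tag{6}$$

For any $p$, $w$ and $\rho$, the same facts give $\mathbb E\|L\mathbf y-\theta\|^2=(v/d)\,\mathbb E[\|LX-I\|_F^2+\rho^*\|L\|_F^2]$. Completing the square around $L_*=(H+\rho^*I)^{-1}X^\top$ yields

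$$\mathbb E\|L\mathbf y-\theta\|^2-\mathbb E\|L_*\mathbf y-\theta\|^2=\frac vd\,\mathbb E\operatorname{tr}\big[(L-L_*)(XX^\top+\rho^*I)(L-L_*)^\top\big]\ge0.\tag{7}$$

**Propositions 1 and 3.** Expand Eq. 6 at $z=y-\lambda(y-t)$ and average over the teacher. This gives $A=T\langle y-m,y-\bar t\rangle-(k_1-k_2)\langle m,y-\bar t\rangle$, which is Eq. 3. Eq. 7 shows that $\rho^*$ is optimal. Since $1+\rho^*/d=1/v$, at that penalty

$$A=-\frac Tv\langle e_b,y-\kappa m_a\rangle=\frac{\kappa T\Delta}{v}.$$

Proposition 3 is Eq. 3 with $\bar t=m_a$ and $\rho=\varrho d$. In (G) the calculation remains valid at $\rho=0$ when $n>d+1$, since $T$ is then finite.

**Theorem 1(i).** If $\Delta>0$, Proposition 1 gives a positive gain at $\rho^*$ for small $\lambda$.

Suppose $\Delta\le0$, and fix $\rho$ and $\lambda$. Eq. 6 is convex in the target, so replacing $t$ by $\bar t$ cannot raise the risk. For $z=(1-\lambda)y+\lambda\bar t$, define

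$$p=\frac{\langle m,z\rangle}{v},\qquad q=\frac{\langle y-m,z\rangle}{1-v},\qquad\text{so that}\qquad p-q=\frac{\lambda\kappa\Delta}{v(1-v)}\le0.$$

Cauchy–Schwarz gives $\|Pz\|^2\ge p^2v$ and $\|z-Pz\|^2\ge q^2(1-v)$. If $p>0$, then $q^2\ge p^2$, so $R_\rho(z)\ge R_\rho(py)$. If $p\le0$, then $R_\rho(z)\ge1=R_\rho(0)$. By Eq. 7, both lower bounds are at least $R_{\rho^*}(y)$.

**Theorem 1(ii).** Write $\hat\theta-\theta=(MX^\top\mathbf y-\theta)+wMX_u^\top\mathbf t_u$. Given $X$ and $X_u$, the two terms are independent, with means $-M(wH_u+\rho I)\theta$ and $wMH_u\theta_{\bar t}$. Since $\theta^\top\theta_{\bar t}=\kappa c$,

$$\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\|MX^\top\mathbf y-\theta\|^2-2w\kappa cF+w^2\,\mathbb E\|MX_u^\top\mathbf t_u\|^2,\tag{8}$$

where $F=d^{-1}\mathbb E\operatorname{tr}[M^2H_u(wH_u+\rho I)]$. We have $F>0$, because $M^2$ is positive definite and $H_u(wH_u+\rho I)$ is positive semidefinite and nonzero.

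By Eq. 7, the first term of Eq. 8 is at least the best supervised excess risk. Hence no penalty or weight helps when $c\le0$. When $c>0$, take $\rho=\rho^*$. Then $MX^\top-L_*=-wMH_uL_*$, so the first term exceeds the supervised value by $O(w^2)$. The third term is $O(w^2)$, and $F$ tends to a positive limit as $w\to0$ by dominated convergence. Small weights therefore help.

**Theorem 2.** Put $\tau=T/k_2$ and $Q(u)=\|Pu\|^2+\tau\|u-Pu\|^2$. By Eq. 6, the risk is a constant plus $k_2Q(z-k_1m/k_2)$. The scale is free, so it suffices to compare minima of $Q(z-m)$. The noiseless target gives zero. The supervised target gives

$$Q_0=\min_pQ(py-m)=\frac{\tau v(1-v)}{v+\tau(1-v)},$$

attained at $p_0=v/(v+\tau(1-v))$.

A positive multiple of $e_a$ equals $e_b+\nu f$, where $\nu^2=v(1-v)(1-r^2)/r^2$ and $f$ is a unit vector orthogonal to $y$ and $m$. The plane spanned by $y$ and $m$ is invariant under $P$, so $f$ is also $Q$-orthogonal to it. Put $\omega=\|Pf\|^2\in[0,1]$ and $Q_1=\nu^2(\omega+\tau(1-\omega))$. For $z=py+q(e_b+\nu f)$,

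$$\min_pQ(z-m)=(1-q)^2Q_0+q^2Q_1,$$

attained at $p=qv+(1-q)p_0$. The best $q$ is $Q_0/(Q_0+Q_1)$, and it removes that same fraction of $Q_0$.

The minimizer has the form $py+q'e_a$ with $p,q'>0$. It is admissible, with $s=p+q'(1-v_a)$ and $\lambda=q'/s$. Thus

$$\frac{\eta}{1-\eta}=\frac{Q_0}{Q_1}=\frac{r^2}{1-r^2}\cdot\frac{\tau}{\big(v+\tau(1-v)\big)\big(\omega+\tau(1-\omega)\big)}.\tag{9}$$

The last factor lies between $\tau$ and $1/\tau$, so it remains to show that $|1/\tau-1|\le\varepsilon$. For a uniformly chosen eigenvalue $\sigma$ of $H$,

$$\frac1\tau=\frac{\mathbb E[\sigma^2/(\sigma+\rho)^2]}{d\,\mathbb E[\sigma/(\sigma+\rho)^2]}.$$

Under the size-biased law of $\sigma$, the increasing function $\sigma$ and the decreasing function $(\sigma+\rho)^{-2}$ have nonpositive covariance. Hence $1/\tau\le\mathbb E\sigma^2/(d\,\mathbb E\sigma)$, which equals $1+(n+1)/d$ in (G) and $1+(n-1)/d$ in (C).

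In (C), every nonzero $\sigma$ is at least $d$, so $1/\tau\ge1$. In (G), condition on $\sigma>0$. The functions $1/\sigma$ and $\sigma^2/(\sigma+\rho)^2$ then have nonpositive covariance. The inverse Wishart mean gives $\tau\le(d/n)\,\mathbb E\operatorname{tr}(XX^\top)^{-1}=d/(d-n-1)=1/(1-\varepsilon)$.

**The balanced examples.** The series estimator has $S=P$, $T=d/n$ and $J=(1-1/n)P$. For the histogram, averaging Eq. 6 over the partition gives $S=k_1\mathbb EP$ and $\gamma=(k_2-T)/k_1$. For the nearest-neighbor rule, a test point $x$ and its nearest training point $x'$ have joint density $n(1-V)^{n-1}$, where $V$ is the mass of a ball of radius $\operatorname{dist}(x,x')$. This density is symmetric, so $S=S^*$ and $x'$ is uniform. Hence $\mathbb E\|\hat f_z\|^2=\|z\|^2$.

**Theorem 3(i).** For any linear learner, the risk at the target $py+qt$ is a convex quadratic on the quadrant $p,q\ge0$. On the axis $q=0$ it is minimized at $s_*=\langle y,Sy\rangle/\mathbb E\|\hat f_y\|^2>0$. By convexity, the teacher helps exactly when the derivative in $q$ at $(s_*,0)$ is negative. By Eq. 4, this condition is

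$$\langle\varphi,\bar t\rangle>0,\qquad\text{where}\quad\varphi=S^*y-s_*\big(T(x)y+Jy\big)\quad\text{satisfies}\quad\langle\varphi,y\rangle=0.\tag{10}$$

For a balanced student, $\varphi=(1-s_*\gamma)Sy-s_*Ty$. Orthogonality to $y$ forces $\varphi=(s_*T/v_b)\,e_b$. Since $\bar t$ is a positive multiple of $S_ay$, Eq. 10 reads $\Delta>0$. Only the student's balance was used.

**Theorem 3(ii).** Discard inputs of probability zero. Suppose the two directions agree on every law in the statement. We show that the learner is balanced. Rescaling $y$ changes neither decision, so we drop its normalization.

The set $U$ of functions $m$ of $x$ with $\langle m,Sm\rangle>0$ is open and nonempty. For $m\in U$ and $\sigma>0$, let $y=m(x)+\sigma\epsilon$, where $\epsilon$ is an independent uniform sign. Put $v'=\langle m,Sm\rangle/\|y\|^2>0$ and $e=Sm-v'y$. Then $e\perp y$, and $e\ne0$ because it depends on $\epsilon$.

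Let $h(x,\epsilon)$ satisfy $|h|\le1$ and $\langle h,y\rangle>0$, and draw $x^a\in\{-1,1\}$ with conditional mean $h$. The one-bit learner has $S_ay=\langle h,y\rangle x^a$, so it learns $y$. By Eq. 10, $a$ helps $b$ exactly when $\langle\varphi,h\rangle>0$. By the proof of (i), $b$ helps $a$ exactly when $\langle e,h\rangle>0$.

Any function of $(x,\epsilon)$ becomes an admissible $h$ after adding a large multiple of $y$ and rescaling, and this changes neither sign. The two half-spaces therefore coincide, so $\varphi=\alpha e$ for some $\alpha>0$:

$$S^*m-s_*Jm-s_*T(x)\,y=\alpha Sm-\alpha v'y.$$

Comparing coefficients of $\epsilon$ gives $s_*T(x)=\alpha v'$, so $T$ is a positive constant. What remains is $S^*m-s_*Jm=\alpha Sm$. Now $s_*=\langle m,Sm\rangle/(T\|y\|^2+\langle m,Jm\rangle)$ decreases strictly in $\sigma$. Using two values of $\sigma$ shows that both $S^*m$ and $Jm$ are multiples of $Sm$.

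Pairing with $m$ identifies the multiples. First, $S^*m=Sm$ on the open set $U$, so $S^*=S$. Second, $Jm=\gamma(m)Sm$ with $\gamma(m)=\langle m,Jm\rangle/\langle m,Sm\rangle$. The gradient of this quotient is $2(Jm-\gamma(m)Sm)/\langle m,Sm\rangle=0$. Hence $\gamma$ is constant on a ball in $U$, and $J=\gamma S$ by linearity.

**Theorem 4 and Corollary 1.** The growth bound permits differentiation under the expectation. Define the linear functional $\mathcal A(z)=-(s/2)\,\mathbb E[\nabla_{\mathbf z}\ell(X,s\mathbf y)^\top\mathbf z]$. Tuning gives $\mathcal A(y)=0$, so $A_{a\to b}=\mathcal A(e_a)$ and $A_{b\to b}=\mathcal A(e_b)$.

The variables $e_a$, $e_b$ and $x_\perp$ are linear in $(y,\xi^a,\xi^b)$ and orthogonal to $y$. They are therefore linear in the noise alone, hence jointly Gaussian and independent of $y$. Moreover $e_b\perp x_\perp$, and $(y,e_b,x_\perp)$ carries the same information as $(x^b,y)$. Consequently

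$$\mathbb E[e_a\mid x^b,y]=\frac{\Delta}{\|e_b\|^2}e_b+\zeta^\top x_\perp,\qquad\|\zeta\|^2\le\|e_a\|^2(1-r^2).$$

Conditioning on $(X,\mathbf y)$ inside $\mathcal A(e_a)$ gives Eq. 5, with $g_b=\mathcal A(x_\perp)$ taken coordinatewise. The corollary follows by multiplying instances of Eq. 5.

For (i), the linear map that fixes $m_b$ and negates $x_\perp$ preserves the law of $(x^b,y)$. Under either isotropy condition, it is the orthogonal map that fixes $\mu_b$ and negates its orthogonal complement. In each case of (i), equivariance shows that applying it to all rows of $X$ leaves $\ell$ unchanged. Hence $g_b=-g_b$.

For (ii), the first term of Eq. 5 has magnitude $|r|\|e_a\|A_{b\to b}/\|e_b\|$. To cancel it, the cosine between $\zeta$ and $-\operatorname{sign}(\Delta)g_b$ must be at least $u=|r|/(\chi\sqrt{1-r^2})$. This is impossible if $u>1$ or $\zeta=0$. Otherwise, after the rotation, the cosine is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. That coordinate is symmetric, and its even moments are at most those of $N(0,1/(d-1))$. The Chernoff bound gives probability at most $e^{-(d-1)u^2/2}$.

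**Proposition 2.** Constants in $\lesssim$ and $\asymp$ depend only on $K$. Work in whitened eigencoordinates of $\Sigma$, where the inputs are standard Gaussian, $\|\theta\|^2=v$, and the penalty is the diagonal matrix $\Lambda=\rho\Sigma^{-1}$. Put

$$M=(H+\Lambda)^{-1},\quad\Pi=MH,\quad\bar\Pi=\mathbb E\Pi,\quad W=\bar\Pi-\mathbb E[\Pi^\top\Pi],\quad T=\mathbb E\|MX^\top\|_F^2.$$

Symmetry under coordinate sign changes makes $\mathbb EM$, $\bar\Pi$ and $W$ diagonal.

*Orders of magnitude.* Let $M_-$ be $M$ with one sample $x$ removed, and put $\psi=x^\top M_-x$. Then $\operatorname{tr}M_-\le K$, $Mx=M_-x/(1+\psi)$ and $M_-/(1+\psi)\preceq M\preceq M_-$. Condition on $M_-$ and use its eigenbasis. For $i=1,2$, the matrix $\mathbb E[xx^\top/(1+\psi)^i]$ is diagonal. Its entries lie in $[(1+3K)^{-i},1]$, by Jensen's inequality under the weight $x_k^2$ and the bound $\mathbb E[x_k^2\psi]\le3K$. Since also $\mathbb E[1/(1+\psi)]\ge1/(1+K)$, we obtain

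$$\bar\Pi_{kk}\asymp n\,\mathbb E(M_-)_{kk}\asymp n\,\mathbb EM_{kk},\qquad T=n\,\mathbb E\|Mx\|^2\gtrsim n\,\mathbb E\operatorname{tr}M_-^2.$$

The identity $\bar\Pi_{kk}+\Lambda_{kk}\mathbb EM_{kk}=1$ now gives $\mathbb EM_{kk}\asymp1/(n+d)$. Hence

$$\bar\Pi_{kk}\asymp\frac n{n+d},\qquad1-\bar\Pi_{kk}\asymp\frac d{n+d},\qquad T\gtrsim\frac{nd}{(n+d)^2}.$$

*The bound on $W$.* We have $\Pi=\Lambda^{-1/2}\Psi\Lambda^{1/2}$ with $0\preceq\Psi\preceq I$. For the $k$th coordinate vector $u$, it follows that $\|\Pi u\|^2\le K^2\Pi_{kk}$ and $\|(I-\Pi)u\|^2\le K^2(1-\Pi_{kk})$. Also $\Pi_{kk}-\|\Pi u\|^2=(1-\Pi_{kk})-\|(I-\Pi)u\|^2$. Taking expectations gives $|W_{kk}|\le K^2\min(\bar\Pi_{kk},1-\bar\Pi_{kk})\lesssim T$.

*The bound on $\chi$.* Here $\mathcal A(z)=s\,\mathbb E[(\theta-sMX^\top\mathbf y)^\top MX^\top\mathbf z]$. Thus

$$A_{b\to b}=s^2T(1-v),\qquad\|g_b\|\le s^2\big\|\big((s^{-1}-1)\bar\Pi+W\big)\theta\big\|.$$

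The tuning condition is $(s^{-1}-1)\,\theta^\top\bar\Pi\theta=T(1-v)-\theta^\top W\theta$. The diagonal entries of $\bar\Pi$ are comparable, so $|s^{-1}-1|\,\|\bar\Pi\|\lesssim T/v$. Therefore $\|g_b\|\lesssim s^2T/\sqrt v$, and $\chi\lesssim(1-v)^{-1/2}$.

**Proposition 4.** The convexity argument of Theorem 3(i) shows that $a$ helps $b$ exactly when

$$\mathbb E\langle y,\hat f_t\rangle\;\mathbb E\|\hat f_y\|^2>\mathbb E\langle y,\hat f_y\rangle\;\mathbb E\langle\hat f_y,\hat f_t\rangle.$$

The first three factors are $c$, $(d_b+(n-1)v_b)/n$ and $v_b$. By exchangeability, the fourth is

$$\frac1n\sum_{i=1}^n\mathbb E\big[y_i\,k_b(x_i^b,x_1^b)\,k_a(x_1^a,x_2^a)\,y_2\big]=\frac{d_bv_a+\Gamma+(n-2)c}{n}.$$

The three contributions come from $i=1$, from $i=2$ using $y_2^2=1$, and from $i\ge3$. Substitution reduces the inequality to $d_b\Delta>v_b(\Gamma-c)$.

**Proposition 5.** Choose $\theta_0$ that is not an eigenvector of $\Sigma$, with $\theta_0^\top\Sigma\theta_0=1$. There is then a vector $u$ with $u^\top\Sigma u=1$, $\theta_0^\top\Sigma u=0$ and $\theta_0^\top\Sigma^2u>0$. With $M=(H+\rho I)^{-1}$, dominated convergence gives $\rho^2\,\mathbb E[M\Sigma MH]\to n\Sigma^2$ as $\rho\to\infty$. Fix $\rho_0$ such that $\theta_0^\top\mathbb E[M\Sigma MH]u>0$ for all $\rho\ge\rho_0$.

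Let $y=\sqrt v\,\theta_0^\top x+\sqrt{1-v}\,\epsilon$, with $\epsilon$ an independent standard Gaussian. The supervised risk is at least $(1-v)(1+T(\rho))$, where $T(\rho)=\mathbb E\operatorname{tr}(\Sigma M^2H)$ is positive and decreasing. Choose $v$ so small that this exceeds one on $(0,\rho_0]$. As $\rho\to\infty$, the risk is $1-2vn\,\theta_0^\top\Sigma^2\theta_0/\rho+O(\rho^{-2})$. It therefore attains its minimum at a finite $\rho_1>\rho_0$.

Take $x^a=y\cos\phi+u^\top x\sin\phi$ for a small $\phi>0$. Then $e_a=u^\top x\,\sin\phi\cos\phi$, so $\Delta=0$. With a Bayes teacher, the proof of Theorem 1(i) uses whiteness only of the student's input, so $b$ does not help $a$.

In the other direction, $y-m_a=y\sin^2\phi-u^\top x\,\sin\phi\cos\phi$. Given $X$, the supervised bias at $\rho_1$ is $-\rho_1\sqrt v\,M\theta_0$. Hence

$$A=\rho_1\sqrt v\,\sin\phi\cos\phi\;\theta_0^\top\mathbb E[M\Sigma MH]u+O(\sin^2\phi).$$

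This is positive for small $\phi$, so $a$ helps $b$.
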